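# Revealing Cluster Structures When the MIDAS Weights Are Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rho, Liu and Ahn (2020) expand mixed data sampling (MIDAS) weights in polynomials and trigonometric functions and cluster the subjects of a panel by the fitted coefficients. This paper asks whether such clusters reflect the weights or the persistence of the regressors. When the expansion is inexact, subjects with identical weights can all have different limiting coefficients. We show that the problem has an exact remedy. If the high-frequency regressor is a Gaussian autoregression of order $r$, adding the first and last $r$ observations of each period turns the misspecified regression into a classical normal linear model. Its coefficients on the original terms are those of the orthogonal projection of the true weights. This holds in finite samples for arbitrary weights, for frequency ratios exceeding the sample size, and for unit or explosive roots. The added regressors are the unique minimal choice, and we characterize the dictionaries and the regressor processes that admit such a remedy. A clustering method with finite-sample guarantees follows.

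*key words*: Clustering; exact inference; Fourier flexible form; misspecification; mixed data sampling regression model.

## 1 Introduction

Panels that pair a quarterly outcome with weekly or daily indicators are now common, and it is natural to group their subjects by how the outcome responds to the indicator. Rho, Liu and Ahn (2020; RLA hereafter) write the MIDAS weights as a polynomial plus a short Fourier series and fuse subjects with similar coefficients. They find four clusters of U.S. states and relate the fitted shapes to local hiring and layoff practices.

Their theory assumes that the expansion is exact. It is not exact for the exponential Almon and step weights in their simulations, and there is little reason for it to be exact in data. The omitted part of the weights then enters the fitted coefficients through the autocovariances of the regressor, which vary across subjects. Can subjects be clustered by their weights alone, without estimating every weight and without assuming that the approximation error is small?

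The bias itself is well known. Sims (1972) showed that an approximate lag restriction acts in a metric set by the spectrum of the regressor. Teräsvirta (1976) studied the bias of Almon lags, and Andreou, Ghysels and Kourtellos (2010) that of flat aggregation. Existing ways around it need a small approximation error, a long sample or a large frequency ratio. Babii, Ghysels and Striaukas (2024) let the approximation error vanish. Unrestricted MIDAS (Foroni, Marcellino and Schumacher, 2015) needs more periods than lags. Liu and Rho (2018) construct instruments that become valid as the frequency ratio grows with the persistence held fixed.

This paper needs none of the three. With a Gaussian AR(1) regressor, as in RLA's simulations, two extra regressors suffice: the first and the last observation of the period. The remaining omitted term is then Gaussian white noise, independent of the included regressors at all leads and lags. Ordinary least squares (OLS) is centered at the projection of the true weights, and the usual $t$ and $F$ statistics have their textbook distributions. No autoregressive parameter is estimated.

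Three converse results mark the limits of this device. Any added regressors that remove the bias must, together with the original ones, span the end observations. A dictionary containing a constant and a linear term can be repaired with two regressors only if it consists of exponential polynomials, as RLA's does. A bounded number of regressors can serve a family of short-memory processes only if they are ARMA processes with a common moving-average polynomial.

Several ingredients have precedents. Conditioning a Markov process on intermediate observations for exact inference goes back to Ogawara (1951); see Dufour and Torrès (2000) and Huang and Janson (2020). A misspecified regression on independent Gaussian rows is again a linear model (see Bühlmann and van de Geer, 2015), but its coefficients generally depend on the design covariance. The near-invariance of polynomial and trigonometric trends under Toeplitz matrices underlies the efficiency theory of Grenander and Rosenblatt (1957).

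The closest recent work is on lag augmentation of local projections (Montiel Olea and Plagborg-Møller, 2021; Montiel Olea et al., 2024; Guo, Wang and Xu, 2026). Its guarantees are asymptotic, and its controls are the lags next to the regressor of interest. Here each parameter involves every lag, almost all lags are left uncontrolled, and the guarantee is exact.

Section 2 treats a single subject and Section 3 the panel. The algorithm and the proofs are in Sections A and B of the supplementary material.

Throughout, $\|\cdot\|$ is the Euclidean norm, a prime denotes transposition, and $B$ is the backshift on sequences indexed by $\mathbb Z$. Coordinates of $\mathbb R^m$ are indexed by the *window* $\{0,\dots,m-1\}$. For a given $r\ge1$, the first and last $r$ indices are the *end lags* and the others are the *interior lags*. The space of vectors vanishing at the interior lags is $E$.

## 2 Linearized MIDAS with Misspecified Weights

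We first determine what the linearized regression estimates. We then add the end lags and examine how far that remedy can be extended.

### 2.1 What the Fourier flexible form estimates

Consider
$$y_t=\mathbf z_t'\boldsymbol\alpha+\mathbf x_t'\boldsymbol\beta^*+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}$$
Here $\mathbf z_t\in\mathbb R^q$ holds the low-frequency covariates, and $\mathbf x_t=(x_{t,0},\dots,x_{t,m-1})'$ holds the high-frequency observations in calendar order. The weights $\boldsymbol\beta^*\in\mathbb R^m$ are unrestricted. A forecast lead would only relabel $y_t$.

Let $\mathcal V$ be the span of the $p=2K+L+1$ sequences
$$(j/m)^l\quad(0\le l\le L),\qquad \sin(2\pi kj/m),\ \cos(2\pi kj/m)\quad(1\le k\le K),\qquad j\in\mathbb Z.$$
Their restrictions to the window are the rows of RLA's matrix $M$, whose row space is denoted by $V$. We assume $m\ge p+2r$. Each $v\in V$ then has a unique extension $v(j)$ in $\mathcal V$.

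Put $R=(MM')^{-1}M$, so that $P=M'R$ is the orthogonal projection on $V$. The parameter of interest is
$$\boldsymbol\beta=R\boldsymbol\beta^*. \tag{2}$$
It equals RLA's parameter when their model is correct. In general it depends on the weights alone, and it determines their sum, their first $L$ moments and their first $K$ harmonics.

Suppose the data are stationary and ergodic, $\varepsilon_t$ is orthogonal to the regressors, and $\mathbf x_t$ has covariance $\Sigma$ after $\mathbf z_t$ is partialled out. If the weights are restricted to a subspace $U$, their OLS estimate converges to
$$\Pi_{U,\Sigma}\boldsymbol\beta^*=\arg\min_{b\in U}(\boldsymbol\beta^*-b)'\Sigma(\boldsymbol\beta^*-b).$$
RLA take $U=V$. Let $\mathcal S_r$ be the set of covariance matrices of $m$ consecutive observations from stationary autoregressions of order at most $r$.

**Theorem 1.**

(a) *Let $m\ge p+4$. Suppose $n$ subjects share the weights $\boldsymbol\beta^*$ and have stationary AR(1) regressors with distinct coefficients. For almost every $\boldsymbol\beta^*$, their $n$ limits $\Pi_{V,\Sigma_i}\boldsymbol\beta^*$ are distinct.*

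(b) *Let $F$ be any function on $V$. The value $F(\Pi_{V,\Sigma}\boldsymbol\beta^*)$ is free of $\Sigma\in\mathcal S_r$ for every $\boldsymbol\beta^*$ if and only if $F(b)$ depends only on the orthogonal projection of $b$ on*
$$V_0=\{v\in V:\ v(j)=v(m+j)=0\text{ for }-r\le j<r\}.$$
*If $L\le2r$, then $\dim V_0=\max(2K+1-2r,0)$.*

(c) *Fix $L$ and $K$. There is $c>0$ such that, for all large $m$, some $\Sigma\in\mathcal S_2$ and some $\boldsymbol\beta^*\ne0$ with $P\boldsymbol\beta^*=0$ satisfy $\|\Pi_{V,\Sigma}\boldsymbol\beta^*\|\ge cm\|\boldsymbol\beta^*\|$.*

In part (a), a homogeneous panel has, up to a constant, the same population least-squares criterion as a correctly specified panel with $n$ clusters. Part (c) shows that the distortion can exceed the approximation error by a factor of order $m$.

Part (b) lists everything that can be salvaged by changing the distance between subjects. The sum of the fitted weights is never on the list. RLA's application uses $(L,K)=(1,2)$, typically with $m=13$. Of its six coefficient directions, three are invariant for $r=1$, one for $r=2$, and none for $r=3$. This does not show that their clusters are spurious, but the fitted coefficients alone cannot exclude it.

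**Remark 1.** Sampling a persistent regressor more finely does not remove the distortion. Take the AR(1) coefficient $e^{-c/m}$ with $c>0$, and let $\beta^*_j=w(j/m)$ with $w$ continuous. As $m\to\infty$, Riemann sums turn $\Pi_{V,\Sigma}$ into the projection for the kernel $e^{-c|s_1-s_2|}$ on $[0,1]^2$. This kernel maps the constant to $(2-e^{-cs}-e^{-c(1-s)})/c$, which is outside the dictionary. If $w$ is the component of that function orthogonal to the dictionary, its $L^2$ projection is zero but its fitted curve is not.

### 2.2 Linearized MIDAS with end lags

Let $\check{\mathbf x}_t\in\mathbb R^{2r}$ collect the entries of $(I-P)\mathbf x_t$ at the end lags. We regress $y_t$ on
$$\mathbf z_t,\qquad M\mathbf x_t,\qquad \check{\mathbf x}_t. \tag{3}$$
This is the regression with $U=V+E$. Adding the raw end observations would give the same fit in different coordinates.

Let $W$ be the design matrix of (3), which has $\bar p=q+p+2r$ columns, and put $\nu=T-\bar p$. Let $\widehat{\boldsymbol\beta}$ be the OLS coefficient of $M\mathbf x_t$ and $H^{-1}$ the corresponding block of $(W'W)^{-1}$. Let $\widehat\sigma_e^2$ be the residual sum of squares divided by $\nu$. The matrices with rows $\mathbf z_t'$ and $\mathbf x_t'$ are $Z$ and $X$.

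**Assumption 1.** The series $\xi_{(t-1)m+j}=x_{t,j}$ satisfies
$$\phi(B)\xi_{(t-1)m+j}=\mathbf z_t'\mathbf c_j+u_{t,j},\qquad \phi(z)=1+\phi_1z+\dots+\phi_rz^r .$$
Given $Z$ and $\xi_{-1},\dots,\xi_{-r}$, the variables $u_{t,j}\sim N(0,\omega^2)$ and $\varepsilon_t\sim N(0,\sigma^2)$ are mutually independent, with $\omega,\sigma>0$. The matrix $Z$ has rank $q$.

The roots of $\phi$ are unrestricted, and $r$ need only be an upper bound on the order. The vectors $\mathbf c_j$ allow a drift and a seasonal pattern within the period. Distributions below are conditional on $Z$ and the initial values.

**Theorem 2.** *Under Assumption 1, for every $\boldsymbol\beta^*\in\mathbb R^m$ there are constant vectors $\widetilde{\boldsymbol\alpha}$ and $\boldsymbol\eta$ such that*
$$y_t=\mathbf z_t'\widetilde{\boldsymbol\alpha}+(M\mathbf x_t)'\boldsymbol\beta+\check{\mathbf x}_t'\boldsymbol\eta+e_t ,$$
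*where $\boldsymbol\beta$ is given by (2) and $(e_1,\dots,e_T)'\sim N(0,\sigma_e^2I_T)$ is independent of $W$. Here $\sigma_e^2=\sigma^2+\tau^2$, and*
$$\tau^2=\min_{b\in V+E}\operatorname{Var}\{\mathbf x_t'(\boldsymbol\beta^*-b)\}$$
*does not depend on $t$. If $T>\bar p$, then*
$$\widehat{\boldsymbol\beta}\mid W\sim N(\boldsymbol\beta,\sigma_e^2H^{-1}),\qquad \frac{(\widehat{\boldsymbol\beta}-\boldsymbol\beta)'H(\widehat{\boldsymbol\beta}-\boldsymbol\beta)}{p\,\widehat\sigma_e^2}\sim F_{p,\nu}.$$

Misspecification therefore only raises the error variance. The dynamics of the regressor enter $\widetilde{\boldsymbol\alpha}$, $\boldsymbol\eta$ and $\tau^2$, but not $\boldsymbol\beta$. In RLA's simulation design with $m=365$, $T=100$ and $(L,K)=(2,3)$, twelve regressors in place of ten give exact inference under all five of their weight functions.

When $m$ is much larger than $T$, the added variance cannot be avoided. Put $m_0=m-p-2r$.

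**Proposition 1.** *Let Assumption 1 hold with $\bar p<T\le m_0$. Let $\widetilde{\boldsymbol\beta}$ be any estimator, which may use all $m$ lags and the true $\phi,\mathbf c_j,\omega,\sigma$. Suppose that*
$$\mathbb E\{(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)'H(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)\}\le p(\kappa_0\sigma^2+\kappa_1\tau^2)\quad\text{for all }\boldsymbol\alpha,\boldsymbol\beta^* .$$
*Then $\kappa_0\ge1$ and $\kappa_1\ge1-\nu/m_0$. The OLS estimator $\widehat{\boldsymbol\beta}$ attains $\kappa_0=\kappa_1=1$.*

**Remark 2.** Normality is used in Theorem 2 only to pass from zero covariances to independence and exact distributions. With white-noise innovations of any distribution, uncorrelated with the $\varepsilon_t$, the $e_t$ remain serially uncorrelated and uncorrelated with all of $W$.

**Remark 3.** If the autoregression is only approximate, the bias is a product of two errors. Let the regressor have spectral density $f$ with $|f/f_0-1|\le\epsilon$, where $f_0$ is an AR($r$) density with covariance matrix $\Sigma_0$. Put $\delta=\boldsymbol\beta^*-\Pi_{V+E,\Sigma}\boldsymbol\beta^*$. For $v\in V$, Lemma 3 gives $\Sigma_0^{-1}v\in V+E$. Since $\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}$ has its eigenvalues in $[1-\epsilon,1+\epsilon]$,
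$$|v'\delta|=|v'(\Sigma^{-1}-\Sigma_0^{-1})\Sigma\delta|\le\epsilon\,(\delta'\Sigma\delta)^{1/2}(v'\Sigma^{-1}v)^{1/2}.$$

### 2.3 Necessity: regressors, dictionaries and processes

Say that a subspace $U\supseteq V$ *protects* the coefficients over a class $\mathcal S$ of covariance matrices if
$$R\,\Pi_{U,\Sigma}\boldsymbol\beta^*=R\boldsymbol\beta^*\quad\text{for all }\boldsymbol\beta^*\in\mathbb R^m,\ \Sigma\in\mathcal S .$$
It uses $\dim U-p$ extra regressors. No other function of the fitted weights could replace $R$ on the left, as is seen by taking $\boldsymbol\beta^*\in U$.

**Theorem 3.**

(a) *Let $p\ge2$. Then $U$ protects over $\mathcal S_r$ if and only if $U\supseteq V+E$. If $K\ge r$, the same equivalence holds for any single stationary autoregression of exact order $r$.*

(b) *Let $\mathbf f:[0,1]\to\mathbb R^p$ be continuous with linearly independent components, and let $\mathbf f(0)$ and $\mathbf f(1)$ be linearly independent. Replace $M$ by the matrix with columns $\mathbf f(j/m)$. For all large $m$, protection over $\mathcal S_1$ needs at least two extra regressors. Two suffice for infinitely many $m$ if and only if $d^2\mathbf f/ds^2=\Lambda\mathbf f$ for a constant matrix $\Lambda$. In that case Theorem 2 holds for every $r$ and all large $m$.*

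By (a), when $K\ge r$, even knowing the autoregressive coefficients would not save one extra regressor. The endpoint condition in (b) holds whenever the dictionary contains a constant and a linear term. The differential equation forces every component to be a combination of functions $s^le^{\lambda s}$ with $\lambda\in\mathbb C$. It admits Almon and Legendre polynomials and the Fourier flexible form, and it excludes splines with interior knots.

Next, let $\mathcal F$ be any family of strictly positive spectral densities with absolutely summable autocovariances. Let $N(m,L,K)$ be the least number of extra regressors that protect RLA's coefficients over the covariance matrices of $\mathcal F$.

**Theorem 4.** *The following statements are equivalent.*

1. *$N(m,L,K)$ is bounded in $(m,L,K)$.*
2. *For some $L$, it is bounded in $(m,K)$.*
3. *There are an integer $r$ and one polynomial $\vartheta$ such that every $f\in\mathcal F$ has the form $|\vartheta(e^{i\lambda})|^2/|\phi_f(e^{i\lambda})|^2$. Here $\vartheta$ and $\phi_f$ are real polynomials of degree at most $r$ with no zeros in the closed unit disc.*

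*Under statement 3, $N(m,L,K)\le2r$.*

An unknown autoregressive part thus has a bounded price, whereas a single moving-average coefficient ranging over an interval does not. The theorem concerns regressors fixed in advance. It does not cover methods that estimate $\Sigma$ first.

## 3 Panel Data and Clustering

We now apply Theorem 2 to $n$ subjects, after a brief review of related methods.

### 3.1 Literature review on clustering regression coefficients

Su, Shi and Phillips (2016) shrink individual coefficients toward group centers. Ma and Huang (2017) penalize pairwise differences, and RLA adapt that penalty to panels. Vogt and Linton (2017) threshold the distances between separately estimated curves. These guarantees rely on a correct model or on an approximation error that vanishes. The rule below is a standard thresholding rule. The new element is that Theorem 2 calibrates it exactly under a fixed and arbitrary approximation error.

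### 3.2 Clustering based on the projected weights

Let each subject satisfy (1) and Assumption 1 with its own parameters and common $m,T,q,r,L,K$. Dependence across subjects is unrestricted. Subjects $i$ and $j$ are in the same cluster when $\boldsymbol\beta_i=\boldsymbol\beta_j$. Equal weights therefore imply equal membership, and differences orthogonal to $V$ are ignored.

Fix $\epsilon\in(0,1)$, and let $F_*$ be the $1-\epsilon/n$ quantile of $F_{p,\nu}$. Define
$$\mathcal C_i=\{a\in\mathbb R^p:(a-\widehat{\boldsymbol\beta}_i)'H_i(a-\widehat{\boldsymbol\beta}_i)\le p\,\widehat\sigma_{e,i}^2F_*\}. \tag{4}$$
Link two subjects when their ellipsoids intersect, and report the connected components.

To measure separation, put $\Gamma_i=\operatorname{Var}(\mathbf x_{i,2})$, the covariance in the second period given $Z_i$ and the initial values. It is finite and positive definite whatever the roots. Let $S_i=\sigma_{e,i}^2R\Gamma_i^{-1}R'$ and
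$$\Delta^2=\min_{\boldsymbol\beta_i\ne\boldsymbol\beta_j}(\boldsymbol\beta_i-\boldsymbol\beta_j)'(S_i+S_j)^{-1}(\boldsymbol\beta_i-\boldsymbol\beta_j).$$

**Theorem 5.** *Let $\zeta=\log(2n/\epsilon)$.*

(a) *If $T>\bar p$, then with probability at least $1-\epsilon$ no true cluster is split.*

(b) *Suppose no subject's autoregressive polynomial has a zero in the open unit disc. There is a constant $C_r$, depending only on $r$, such that if*
$$T\ge C_r(\bar p+\zeta)\quad\text{and}\quad T\Delta^2\ge C_r(p+\zeta),$$
*then the true partition is recovered with probability at least $1-2\epsilon$.*

The constant depends neither on $m$ nor on the distance to a unit root. There is no condition on the number of clusters, their sizes or the smoothness of the weights.

**Remark 4.** Regression (3) can also be used in RLA's penalized estimator, through their variant that fuses only selected coefficients. Only $\boldsymbol\beta_i$ should be fused, because $\widetilde{\boldsymbol\alpha}_i$ and $\boldsymbol\eta_i$ absorb each subject's regressor dynamics.

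## 4 Conclusion

Clusters of linearized MIDAS coefficients can reflect the persistence of the regressors as well as the weights. For autoregressive regressors, the end observations of each period remove this dependence and restore classical inference. They are the unique minimal addition that does so, and they work because the dictionary consists of polynomials and sinusoids.

The exact distributions require Gaussian innovations, strictly exogenous low-frequency covariates and weights confined to the period. The results are theoretical, and RLA's state-level clusters have not been re-estimated here.

# Supplementary Material

## A Algorithm

1. Choose $L,K,r$ and $\epsilon$, and compute $M$ and $P$.
2. For each subject, run regression (3) and form the ellipsoid (4).
3. Link the subjects whose ellipsoids intersect. Each check is a convex problem in $p$ variables.
4. Return the connected components.

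## B Proofs

For an autoregressive polynomial $\phi$, write $D=\phi(B)\phi(B^{-1})$. This is a symmetric filter involving at most $r$ neighbors on each side.

### B.1 Lemmas

**Lemma 1.** *The space $\mathcal V$ is invariant under $B$ and $B^{-1}$. Evaluation at any $p$ consecutive integers is a bijection from $\mathcal V$ to $\mathbb R^p$. In particular, $M$ has rank $p$ and $V\cap E=\{0\}$.*

*Proof.* Since $2K<m$, the space $\mathcal V$ is the solution space of the recurrence of order $p$ with characteristic polynomial $(1-z)^{L+1}\prod_{k=1}^K\{1-2z\cos(2\pi k/m)+z^2\}$. There are at least $p$ interior lags. ∎

**Lemma 2.** *We have $v'\Pi_{U,\Sigma}\boldsymbol\beta^*=v'\boldsymbol\beta^*$ for all $\boldsymbol\beta^*$ if and only if $\Sigma^{-1}v\in U$. Hence $U\supseteq V$ protects over $\mathcal S$ if and only if $\Sigma^{-1}V\subseteq U$ for all $\Sigma\in\mathcal S$.*

*Proof.* The residual $\boldsymbol\beta^*-\Pi_{U,\Sigma}\boldsymbol\beta^*$ ranges over $(\Sigma U)^\perp$. ∎

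**Lemma 3.** *Let $\Sigma\in\mathcal S_r$ have polynomial $\phi$ and innovation variance $\omega^2$. For every $w\in\mathbb R^m$, the vectors $\omega^2\Sigma^{-1}w$ and $Dw$ agree at the interior lags. Hence $\Sigma^{-1}V\subseteq V+E$. If $\phi_r\ne0$ and $v\in V$, then $\Sigma^{-1}v\in V$ if and only if*
$$\phi(B)v(j)=0\quad(m\le j<m+r),\qquad \phi(B^{-1})v(j)=0\quad(-r\le j<0). \tag{5}$$

*Proof.* Let $\gamma$ be the autocovariance function, put $u=\Sigma^{-1}w$, and define $\widehat w(j)=\sum_{l=0}^{m-1}\gamma(j-l)u_l$ for $j\in\mathbb Z$. On the window, $\widehat w=w$ and $D\widehat w=\omega^2u$. This gives the first claim, and $D\mathcal V\subseteq\mathcal V$ gives the second.

For $v\in V$ we have, on the window,
$$\omega^2\Sigma^{-1}v-Dv=D(\widehat v-v)\in E.$$
By Lemma 1, $\Sigma^{-1}v\in V$ exactly when this vector vanishes. The outermost coefficients of $D$ equal $\phi_r$. Solving the equations outward one at a time, the vector vanishes exactly when $\widehat v=v$ at the $r$ integers on each side of the window. The Yule–Walker equations give $\phi(B)\widehat v(j)=0$ for $j\ge m$ and $\phi(B^{-1})\widehat v(j)=0$ for $j<0$. The condition is therefore (5). ∎

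**Lemma 4.** *Let Assumption 1 hold, let $\phi$ have no zero in the open unit disc, and put $\Gamma=\operatorname{Var}(\mathbf x_2)$. There are $C_r',c_r>0$ such that, if $\zeta>0$ and $T\ge C_r'(\bar p+\zeta)$, then with probability at least $1-e^{-\zeta}$,*
$$\|Za+Xb\|^2\ge c_rT\,b'\Gamma b\qquad\text{for all }a\in\mathbb R^q,\ b\in V+E.$$

*Proof.* Factor $\phi(z)=\prod_{l=1}^r(1-\rho_lz)$ with $|\rho_l|\le1$. Let $\psi(z)=\prod_{l=1}^r(1-\rho_l^mz)$. Its coefficients $\psi_l$ are real, with $|\psi_1|\le r$ and $\sum|\psi_l|\le2^r$. The ratio $\psi(z^m)/\phi(z)$ is a polynomial of degree at most $r(m-1)$. Thus, for $t>r$,
$$\sum_{l=0}^r\psi_l\mathbf x_{t-l}=\sum_{l=0}^rG_l\mathbf z_{t-l}+\mathbf w_t,\qquad \mathbf w_t=\sum_{l=0}^r\Psi_l\mathbf u_{t-l},$$
where $\mathbf u_t=(u_{t,0},\dots,u_{t,m-1})'$ and the matrices $G_l,\Psi_l$ do not depend on $t$.

Let $A_0$ and $A_1$ be the coefficients of $\mathbf u_t$ and $\mathbf u_{t-1}$ in $\mathbf x_t$. Then $\Gamma=\omega^2(A_0A_0'+A_1A_1')$, $\Psi_0=A_0$ and $\Psi_1=A_1+\psi_1A_0$. It follows that $\Gamma\preceq(2r^2+1)\operatorname{Var}(\mathbf w_t)$.

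Take the $N=\lfloor T/(r+1)\rfloor$ values $t=r+1,2(r+1),\dots$. The corresponding $\mathbf w_t$ are independent and identically distributed. Let $Y$ have rows $\mathbf w_t'$ and let $\bar Z$ have rows $(\mathbf z_t',\dots,\mathbf z_{t-r}')$. The Cauchy–Schwarz inequality within each block of $r+1$ periods gives
$$\|Za+Xb\|^2\ge4^{-r}\min_{\bar a}\|\bar Z\bar a+Yb\|^2 .$$
Projecting off the fixed matrix $\bar Z$ leaves at least $N_1=N-q(r+1)$ independent rows distributed as $\mathbf w_t'$.

An $N_1\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt{N_1}-\sqrt d-\sqrt{2\zeta}$ with probability at least $1-e^{-\zeta}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $d=p+2r$, in a basis of $V+E$ that is orthonormal for $\operatorname{Var}(\mathbf w_t)$. For large $C_r'$, the bound is at least $\sqrt{N_1}/2$, and $N_1\ge T/\{2(r+1)\}$. ∎

### B.2 The regression without end lags

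*Proof of Theorem 1.* (a) Let $\Sigma_d=(d^{|j-l|})$, and take distinct $d,\tilde d\in(-1,1)$ with $d\ne0$. Direct summation gives
$$(\Sigma_d\mathbf 1)_j=(1+d-d^{j+1}-d^{m-j})/(1-d).$$
Suppose $\Sigma_{\tilde d}^{-1}\Sigma_d\mathbf 1\in V$. The filter $(1-\tilde dB)(1-\tilde dB^{-1})$ multiplies $d^{\pm j}$ by $(1-\tilde dd)(1-\tilde d/d)\ne0$. By Lemma 3 with $r=1$, the sequence $d^{j+1}+d^{m-j}$ then agrees with a member of $\mathcal V$ at $m-2\ge p+2$ consecutive integers. Their difference solves a recurrence of order $p+2$, so it vanishes on $\mathbb Z$. This is impossible, because members of $\mathcal V$ grow at most polynomially.

Hence $\Sigma_dV\ne\Sigma_{\tilde d}V$. The two projections have different kernels, so they agree only on a proper subspace. A finite union of proper subspaces is a null set.

(b) Since $I\in\mathcal S_r$, the space $\bigcap_{\Sigma\in\mathcal S_r}\Sigma V$ lies in $V$. The stationary coefficient vectors with $\phi_r\ne0$ form an open set that is dense among all stationary ones. The equations (5) are affine in $(\phi_1,\dots,\phi_r)$, so they hold on that set exactly when $v\in V_0$. Lemma 3 and continuity give $\bigcap_\Sigma\Sigma V=V_0$.

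Suppose $G(\boldsymbol\beta^*)=F(\Pi_{V,\Sigma}\boldsymbol\beta^*)$ is free of $\Sigma$. Then $G$ is invariant under translation by each $(\Sigma V)^\perp$, and hence by their sum $V_0^\perp$. As $G=F$ on $V$, the function $F$ has the stated form. The converse follows from Lemma 2.

Let $L\le2r$ and $v\in V_0$. The polynomial $v(j+m)-v(j)$ has degree below $2r$ and has $2r$ zeros, so $v$ is a trigonometric polynomial. Lemma 1 with $L=0$ shows that $2r$ consecutive zeros impose $\min(2r,2K+1)$ independent conditions on it.

(c) Choose $\lambda=1$, and let $\mathbf a$ and $\mathbf s$ have entries $\cos\lambda\{j-(m-1)/2\}$ and $\sin\lambda\{j-(m-1)/2\}$. Put $\boldsymbol\beta^*=(I-P)\mathbf a$. Let $\Sigma_\rho$ be the correlation matrix of the AR(2) process with reciprocal roots $\rho e^{\pm i\lambda}$. By the Yule–Walker equations, $\Sigma_\rho\to\mathbf a\mathbf a'+\mathbf s\mathbf s'$ as $\rho\uparrow1$.

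The projection $P$ commutes with reversal of the window, so $\mathbf s'\boldsymbol\beta^*=\mathbf s'\mathbf 1=0$. Also $\mathbf a'\mathbf 1=\sin(m\lambda/2)/\sin(\lambda/2)\ne0$. A suitable multiple of $\mathbf 1$ therefore makes the least-squares criterion tend to zero. Every finite limit point $b$ of $\Pi_{V,\Sigma_\rho}\boldsymbol\beta^*$ must then satisfy $\mathbf a'b=\mathbf a'\boldsymbol\beta^*=\|\boldsymbol\beta^*\|^2$. Thus
$$\liminf_{\rho\uparrow1}\|\Pi_{V,\Sigma_\rho}\boldsymbol\beta^*\|\ge\|\boldsymbol\beta^*\|^2/\|P\mathbf a\|.$$
Summation by parts gives $\|M\mathbf a\|=O(1)$, and $MM'/m$ has a positive definite limit. Hence $\|P\mathbf a\|^2=O(1/m)$ and $\|\boldsymbol\beta^*\|^2=m/2+O(1)$, which proves the claim. ∎

### B.3 The regression with end lags

*Proof of Theorem 2.* Let $U=V+E$. A vector $g\in U^\perp$ is orthogonal to $V$ and vanishes at the end lags. Extend it by zero to $\mathbb Z$. Then $h=\phi(B)g$ and $Dg=\phi(B^{-1})h$ are both supported in the window.

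*Step 1: splitting the weights.* If $Dg\in U$, then $0=g'Dg=\|h\|^2$, which forces $g=0$. Counting dimensions gives $\mathbb R^m=U\oplus D(U^\perp)$. Write
$$\boldsymbol\beta^*=b+Dg,\qquad b\in U,\quad g\in U^\perp .$$

*Step 2: identifying the coefficient.* For $v\in\mathcal V$, the symmetry of $D$ gives $v'Dg=(Dv)'g$. This is zero because $Dv\in\mathcal V$. Hence $Rb=R\boldsymbol\beta^*=\boldsymbol\beta$. Since $U=V\oplus(I-P)E$ and $R(I-P)=0$, we obtain
$$\mathbf x_t'b=(M\mathbf x_t)'\boldsymbol\beta+\check{\mathbf x}_t'\boldsymbol\eta$$
for some $\boldsymbol\eta$.

*Step 3: the omitted term.* Moving the filter from $h$ to the series gives
$$\mathbf x_t'Dg=\sum_jh_j\,\phi(B)\xi_{(t-1)m+j}=\mathbf z_t'\sum_jh_j\mathbf c_j+h'\mathbf u_t .$$
Set $\widetilde{\boldsymbol\alpha}=\boldsymbol\alpha+\sum_jh_j\mathbf c_j$ and $e_t=\varepsilon_t+h'\mathbf u_t$. The $e_t$ are independent $N(0,\sigma^2+\omega^2\|h\|^2)$ variables.

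*Step 4: strict exogeneity.* Fix $t$ and let $c(l)=\operatorname{Cov}(\xi_l,h'\mathbf u_t)$. This sequence is zero for $l<0$, and for $l\ge0$ it solves
$$\phi(B)c(l)=\omega^2h_{l-(t-1)m}.$$
The recursion has a unique solution, and $h=\phi(B)g$, so $c(l)=\omega^2g_{l-(t-1)m}$. Therefore
$$\operatorname{Cov}(\mathbf x_s,h'\mathbf u_t)=\omega^2g\,\mathbf 1\{s=t\}\qquad\text{for all }s,t.$$
Every random entry of $W$ has the form $w'\mathbf x_s$ with $w\in U$, and $w'g=0$. By joint normality, $(h'\mathbf u_t,\varepsilon_t)_{t\le T}$ is independent of $W$. The same orthogonality shows that $b$ minimizes the variance defining $\tau^2$, with value $\omega^2\|h\|^2$.

Finally, $X$ has a Lebesgue density and $\dim U=p+2r$, so $W$ has full column rank almost surely. The distributional claims are those of the normal linear model, applied conditionally on $W$. ∎

*Proof of Proposition 1.* Choose a basis $g_1,\dots,g_{m_0}$ of $U^\perp$ such that the vectors $\omega\phi(B)g_l$ are orthonormal. Write $g=\sum\mu_lg_l$ in Step 1. Steps 2–4 give
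$$\mathbf y=W\boldsymbol\gamma+Q\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \tau^2=\|\boldsymbol\mu\|^2,$$
where $\boldsymbol\gamma$ stacks $\widetilde{\boldsymbol\alpha},\boldsymbol\beta,\boldsymbol\eta$. The $T\times m_0$ matrix $Q$ is standard Gaussian and independent of $W$. It is a function of $X$, $Z$ and the known parameters. The map from $(\boldsymbol\alpha,\boldsymbol\beta^*)$ to $(\boldsymbol\gamma,\boldsymbol\mu)$ is a linear bijection.

Take independent priors $\boldsymbol\gamma\sim N(0,\lambda I)$ and $\boldsymbol\mu\sim N(0,\rho I)$, and put $\Omega=\sigma^2I+\rho QQ'$. The posterior covariance of $\boldsymbol\gamma$ is $(W'\Omega^{-1}W+I/\lambda)^{-1}$. The average risk of $\widetilde{\boldsymbol\beta}$ is at least the Bayes risk. Monotone convergence as $\lambda\to\infty$ yields
$$p(\kappa_0\sigma^2+\kappa_1\rho m_0)\ge\mathbb E\operatorname{tr}\big(H\,[(W'\Omega^{-1}W)^{-1}]_{\beta\beta}\big).$$
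For $\rho=0$, the right side is $p\sigma^2$, so $\kappa_0\ge1$.

For $\rho>0$, use $\Omega\succeq\rho QQ'$. Given $W$, the matrix $\{W'(QQ')^{-1}W\}^{-1}$ is Wishart with $m_0-T+\bar p$ degrees of freedom and scale $(W'W)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). The right side is therefore at least $p\rho(m_0-\nu)$. Letting $\rho\to\infty$ gives the bound on $\kappa_1$. The claim for OLS follows from Theorem 2. ∎

### B.4 Necessity

*Proof of Theorem 3.* (a) Sufficiency follows from Lemmas 2 and 3. For necessity, take $\phi(z)=1-dz^l$ with $1\le l\le r$ and $|d|<1$. The process splits into $l$ uncorrelated AR(1) chains, so
$$\omega^2\Sigma^{-1}=I-dO_l+d^2J_l. \tag{6}$$
Here $O_l$ has ones on the two diagonals at distance $l$ from the main one, and $J_l$ is the coordinate projection on lags $l,\dots,m-1-l$. Put $J_0=I$.

By Lemma 2, a protecting $U$ contains $J_lV$ for $0\le l\le r$. It thus contains $(J_{l-1}-J_l)v$, which retains only the entries of $v$ at lags $l-1$ and $m-l$. First take $v=\mathbf 1$. Then take $v(j)=j-(m-1)/2$ if $L\ge1$, or $v(j)=\sin\{2\pi(j+1/2)/m\}$ if $K\ge1$. The second choice has opposite nonzero entries at these two lags. Hence $E\subseteq U$.

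Now fix one $\Sigma$ with $\phi_r\ne0$, and let $K\ge r$. For an $m$-periodic $v$, (5) is a system of $2r$ equations in $v(-r),\dots,v(r-1)$. Its matrix is the Sylvester matrix of $\phi(z)$ and $z^r\phi(1/z)$. Their zeros lie on opposite sides of the unit circle, so this matrix is nonsingular. Trigonometric polynomials of degree $K$ take arbitrary values at those $2r$ integers. The conditions (5) are therefore independent on $V$. By Lemma 3, $V+\Sigma^{-1}V$ has dimension $p+2r$ and equals $V+E$.

(b) Take $r=1$ and write $\mathbf f_j=\mathbf f(j/m)$. For large $m$, the vectors $\mathbf f_0,\mathbf f_{m-1}$ are independent and $\mathbf f_1,\dots,\mathbf f_{m-2}$ span $\mathbb R^p$. Thus $(I-J_1)V=E$ and $V\cap E=\{0\}$. By (6) and Lemma 2, the smallest protecting space is $V+E+O_1V$. Its dimension is at least $p+2$, with equality exactly when
$$m^2(\mathbf f_{j-1}-2\mathbf f_j+\mathbf f_{j+1})=\Lambda_m\mathbf f_j,\qquad 1\le j\le m-2, \tag{7}$$
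for some matrix $\Lambda_m$.

Suppose (7) holds for infinitely many $m$. Let $\chi$ be smooth with compact support in $(0,1)$. Summation by parts shows that, along these $m$,
$$\Lambda_m\,\frac1m\sum_j\mathbf f_j\chi(j/m)\to\int_0^1\mathbf f\,\frac{d^2\chi}{ds^2}\,ds .$$
The vectors $\int\mathbf f\chi$ span $\mathbb R^p$, because the components of $\mathbf f$ are independent. Choosing $p$ test functions that give a basis shows that $\Lambda_m$ converges to some $\Lambda$. Then $d^2\mathbf f/ds^2=\Lambda\mathbf f$ holds in the sense of distributions, and hence classically.

Conversely, a solution of this equation extends to an entire function, and Taylor's formula gives
$$\mathbf f(s-1/m)+\mathbf f(s+1/m)=2\sum_{l\ge0}\frac{\Lambda^l}{m^{2l}(2l)!}\,\mathbf f(s).$$
So (7) holds. The sampled space is invariant under $B+B^{-1}$, and hence under $D$, which is a polynomial in $B+B^{-1}$. The proof of Theorem 2 uses only this invariance, the full rank of $M$ and $V\cap E=\{0\}$. The last two hold for each $r$ when $m$ is large. ∎

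*Proof of Theorem 4.* Clearly 1 implies 2.

*3 implies 1.* We may assume $m>2r$, since otherwise $N\le m\le2r$. Put $\Theta=\vartheta(B)\vartheta(B^{-1})$, and let $E_\vartheta$ consist of the $w\in\mathbb R^m$ with $\Theta w=0$ at the interior lags. The interior block of $\Theta$ is positive definite, so these equations are independent and $\dim E_\vartheta=2r$.

Let $v\in V$ and $u=\Sigma^{-1}v$, and form $D$ from $\phi_f$. Convolving $u$ with the autocovariances, as in Lemma 3, gives $\Theta u=Dv$ at the interior lags. The eigenvalues of $B$ on $\mathcal V$ have modulus one, so $\Theta$ is invertible on $\mathcal V$. Choose $\tilde v\in\mathcal V$ with $\Theta\tilde v=Dv$. Then $u-\tilde v\in E_\vartheta$. By Lemma 2, $V+E_\vartheta$ protects over $\mathcal F$.

*2 implies 3.* We use the classical principle, due to Kronecker and Löwner, that finite rank forces rationality.

*Step 1: a limiting kernel.* For $f\in\mathcal F$, let $\varphi_m$ be the orthonormal polynomials for $f(\lambda)\,d\lambda/2\pi$. Their coefficients are real. Put $\varphi_m^*(z)=z^m\varphi_m(1/z)$ and $\mathbf e(z)=(1,z,\dots,z^{m-1})'$. The Christoffel–Darboux formula (Simon, 2005, Section 2.2) states that
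$$\mathbf e(z)'\Sigma^{-1}\mathbf e(\bar w)=\frac{\varphi_m^*(z)\overline{\varphi_m^*(w)}-\varphi_m(z)\overline{\varphi_m(w)}}{1-z\bar w}.$$
By Baxter's theorem (Simon, 2005, Section 5.2), $\varphi_m^*$ converges uniformly on the closed unit disc to a zero-free function $a$, with $f=|a|^{-2}$ on the circle.

If $z^m=1$, then $\varphi_m(z)=\overline{\varphi_m^*(z)}$. Let $m\to\infty$ through powers of two. For distinct dyadic roots of unity $z$ and $w$, the last display converges to
$$k_f(z,w)=\overline{a(z)a(w)}\;\frac{g(z)-g(w)}{1-z\bar w},\qquad g=a/\bar a .$$

*Step 2: the kernel has finite rank.* Fix $\theta\in(0,1/2)$ and take $K=\lfloor\theta m\rfloor$. Let $\mathcal A_+$ and $\mathcal A_-$ be the arcs $|\arg z|<2\pi\theta$ and $|\arg z|>2\pi\theta$. Let $d=L+\sup_{m,K}N(m,L,K)$. A minimal protecting space $U$ contains the trigonometric polynomials of degree $K$ with codimension at most $d$.

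Complexify these spaces. For an $m$th root of unity $w\in\mathcal A_+$, the vector $\mathbf e(\bar w)$ is such a trigonometric polynomial. Lemma 2 gives $\Sigma^{-1}\mathbf e(\bar w)\in U$ for every $f$. For an $m$th root of unity $z\in\mathcal A_-$, the functional $\mathbf e(z)'$ annihilates all these trigonometric polynomials.

The array $\mathbf e(z)'\Sigma^{-1}\mathbf e(\bar w)$, with rows $z$ and columns $(f,w)$, therefore has rank at most $d$. Its vanishing minors pass to the limit, and by continuity to all points of the arcs. Hence the functions $k_f(\cdot,w)$, for $f\in\mathcal F$ and $w\in\mathcal A_+$, span a space $\mathcal H$ of dimension at most $d$ on $\mathcal A_-$.

*Step 3: each $a$ is rational.* For distinct $w_0,\dots,w_d\in\mathcal A_+$, there is a nontrivial relation
$$g(z)\sum_l\frac{\mu_l}{1-z\bar w_l}=\sum_l\frac{\mu_lg(w_l)}{1-z\bar w_l},\qquad z\in\mathcal A_- .$$
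The sum on the left is a nonzero rational function, so the continuous function $g$ is rational on $\mathcal A_-$. These arcs increase as $\theta\downarrow0$. Thus $g$ equals a single ratio of polynomials $Q_1/Q_2$ on the whole circle, and
$$Q_2(z)a(z)=Q_1(z)a(1/z).$$
The left side has no Fourier coefficients of negative index. The right side has none of index above $\deg Q_1$. Both sides are therefore a polynomial, and $a$ is rational.

*Step 4: a common denominator.* Fix $\theta$. If $g$ is constant on $\mathcal A_+$, it is constant on the circle, and the last display shows that $a$ is constant. Otherwise choose $w_1,w_2\in\mathcal A_+$ with $g(w_1)\ne g(w_2)$. The equations
$$(1-z\bar w_l)k_f(z,w_l)=\overline{a(w_l)}\,a(z)-a(w_l)\,\overline{a(z)},\qquad l=1,2,$$
can be solved for $a(z)$. In both cases the restriction of $a$ to $\mathcal A_-$ lies in $\mathbb C+\mathcal H+z\mathcal H$.

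A rational function is determined by its values on an arc, so the functions $a$ span a finite-dimensional space. Choose a basis among them, and let $\vartheta$ be the product of their reduced denominators. This polynomial can be taken real, and it has no zeros in the closed disc. Each $\phi_f=\vartheta a$ is then a real polynomial of uniformly bounded degree with no zeros there. This is statement 3. ∎

### B.5 Clustering

*Proof of Theorem 5.* (a) By Theorem 2 and the union bound, $\boldsymbol\beta_i\in\mathcal C_i$ for all $i$ with probability at least $1-\epsilon$. On this event the ellipsoids of each true cluster have a common point.

(b) Laurent and Massart (2000, Lemma 1) show that each of the events
$$\chi_d^2\ge d+2\sqrt{d\zeta}+2\zeta\qquad\text{and}\qquad\chi_d^2\le d-2\sqrt{d\zeta}$$
has probability at most $e^{-\zeta}=\epsilon/(2n)$. Take $C_r$ large enough that $\nu\ge16\zeta$ and Lemma 4 applies. Then $pF_*\le6(p+\zeta)$. With probability at least $1-2\epsilon$, every subject satisfies $\boldsymbol\beta_i\in\mathcal C_i$, $\widehat\sigma_{e,i}^2\le2\sigma_{e,i}^2$ and the conclusion of Lemma 4. Work on this event.

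Since $H_i$ is a Schur complement, $a'H_ia$ is the minimum of $\|Z_i\bar a+X_ib\|^2$ over $\bar a\in\mathbb R^q$ and $b\in V+E$ with $Rb=a$. Lemma 4 gives
$$a'H_ia\ge c_rT\min_{b\in\mathbb R^m:\,Rb=a}b'\Gamma_ib=c_rT\sigma_{e,i}^2\,a'S_i^{-1}a .$$
The squared diameter of $\mathcal C_i$ in the norm defined by $H_i$ is at most $48(p+\zeta)\sigma_{e,i}^2$. Every $a\in\mathcal C_i$ therefore satisfies
$$(a-\boldsymbol\beta_i)'S_i^{-1}(a-\boldsymbol\beta_i)\le\frac{48(p+\zeta)}{c_rT}.$$
Suppose two ellipsoids from different clusters have a common point. Both $S_i^{-1}$ and $S_j^{-1}$ dominate $(S_i+S_j)^{-1}$, so the triangle inequality gives $T\Delta^2\le192(p+\zeta)/c_r$. This contradicts the hypothesis once $C_r>192/c_r$. The connected components are therefore the true clusters. ∎
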